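# Channel Capacity Determines the Feature Dimension of an MDP, and Linear Features Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features are needed to approximate the Bellman backups of an arbitrary MDP. Lee and Oh (2024) showed that an exact linear MDP has dimension $d\ge\lfloor S/U\rfloor$, where $S$ is the number of states and $U$ bounds the number of directly reachable states. We show that the governing quantity is the capacity of the transition kernel, viewed as a communication channel. At fixed accuracy, the optimal dimension equals the exponential of a one-shot capacity, up to a factor $O(\log SA)$ and a small change in accuracy. For uniformly spread local transitions this gives $\widetilde\Theta(S/U)$. For a system of $n$ independent components it gives $2^{n(\mathsf C+o(1))}$, where $\mathsf C$ is the Shannon capacity of one component. We then remove all dependence on $S$ by introducing a *capacity profile*. Our main consequence is that nonlinear function approximation has almost no representational advantage for backups. If any class described by $b$ bits approximates all backups to error $\alpha$, then for every $k\ge1$ a soft state aggregation of dimension $\widetilde O(b^{1+1/k})\cdot\mathrm{poly}(k/\alpha)$ approximates them to error $O(k\alpha)$. This holds on arbitrary state and action spaces.

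## 1 Introduction

Guarantees for reinforcement learning (RL) with function approximation replace the number of states by the size of a representation. This size is a feature dimension in linear MDPs (Jin et al., 2020), and it involves a log covering number for general function classes (Wang et al., 2020). Such a guarantee is useful only if the environment has a small representation.

Lee and Oh (2024) showed that this can fail. If every state is accessible and each state-action pair has at most $U$ successors, then the transition matrix has rank at least $\lfloor S/U\rfloor$. Their bound does not identify which environments have good features. It has no converse, and it concerns exact rank, which an arbitrarily small perturbation can raise from $1$ to $S$. This leads to our first question.

**Q1**: *Which property of an environment determines the number of features it requires?*

We show that the answer is the amount of information that the next state can carry about the current state and action. The ratio $S/U$ is a special case. If the next state is uniform on $S$ states, and uniform on $U$ states given the current pair, then the mutual information between them is $\log(S/U)$.

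A natural response to a lower bound for linear features is to use a nonlinear class. For general approximation problems, this can reduce the number of parameters exponentially. We therefore also ask:

**Q2**: *Can a nonlinear class represent the backups of an MDP much more compactly than linear features?*

It cannot. Soft state aggregation (Singh et al., 1994) is nearly as compact as any approximation scheme. Our contributions are as follows.

- We bound the optimal feature dimension from above and below by the *effective number of next states*, which is the value of a linear program (Theorem 1). The lower bound also holds for nonlinear classes.
- We deduce that the $S/U$ barrier persists at every nontrivial accuracy and is attained up to a logarithm (Corollary 1). For product systems, the exact growth rate of the dimension is the Shannon capacity (Corollary 2).
- We introduce the *capacity profile* and prove that it characterizes the dimension with no dependence on $S$ or $A$ (Theorem 2).
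- We prove that linear features are nearly optimal among all representations of backups, for every transition kernel (Theorem 3).

## 2 Related Work

**Dimension of linear representations.** Besides Lee and Oh (2024), Hosseini et al. (2026, Proposition C.1) prove an exact-rank lower bound, for sliding-window dynamics. The closest upper bound is due to Amortila et al. (2024, Lemma E.1). Under bounded pushforward coverability, they use a Johnson–Lindenstrauss embedding to approximate the backups of a finite function class in mean square. Our upper bounds cover all bounded value functions at every state-action pair, and they come with lower bounds for every kernel. Du et al. (2020) and Lattimore et al. (2020) ask whether uniformly accurate features suffice for learning. We ask when such features exist.

**State aggregation.** Soft aggregation was introduced by Singh et al. (1994). Our features are normalized transition probabilities to randomly sampled states, as in the random Bellman operator of Rust (1997). We choose the weights by duality, which lets one sample serve all value functions. Sampled states also underlie the emulators of Golowich et al. (2024).

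**Information theory and approximation theory.** The lower bound in Theorem 1 adapts random coding with threshold decoding (Shannon, 1948; Feinstein, 1954). The upper bound adapts the empirical method for embedding subspaces of $L_1$ (Schechtman, 1987; Bourgain et al., 1989; Talagrand, 1990). Carl and Pajor (1988) give related Hilbert-space bounds. Corollary 2 uses the classical strong-converse argument, and one step of Theorem 2 uses multiplicative weights as a compression scheme, as in Hardt and Rothblum (2010).

Small linear dimension always implies small metric entropy (Carl, 1981), but the converse fails for general classes; see Barron (1993) for the corresponding advantage of neural networks. To our knowledge, the capacity profile and the converse for Bellman backups are new.

## 3 Problem Setting

### 3.1 Notations

We write $\log$ for the base-two logarithm, $\ln$ for the natural logarithm, and $\Delta_d$ for the probability simplex in $\mathbb R^d$. For vectors, $u\wedge v$, $u\vee v$, $u_+$ and $|u|$ are taken coordinatewise, and $u(E)=\sum_{y\in E}u(y)$. The letter $c$ denotes an absolute constant.

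### 3.2 Representations of Bellman Backups

Consider an episodic MDP with $S$ states and $A$ actions. We fix one step $h$ and write $P$ for its transition kernel, since each step can be treated separately. Let $\mathcal X=\mathcal S\times\mathcal A$ and $p_x=P(\cdot\mid x)$. All spaces are finite except in Theorem 3. The proofs never use the product structure of $\mathcal X$.

A *backup* is a function $PV(x)=\langle p_x,V\rangle$ with $V:\mathcal S\to[-1,1]$. A class $\mathcal G$ of functions on $\mathcal X$ is *$\varepsilon$-accurate* if every backup is within $\varepsilon$ of some member of $\mathcal G$ in the supremum norm.

**Definition 1 (Representation sizes).**

- The **linear dimension** $d_\varepsilon$ is the least $d$ such that $\{\phi(\cdot)^\top w:w\in\mathbb R^d\}$ is $\varepsilon$-accurate for some $\phi:\mathcal X\to\mathbb R^d$.
- The **aggregation dimension** $d^+_\varepsilon$ is defined in the same way, with $\phi(x)\in\Delta_d$ and $w\in[-1,1]^d$.
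- The **description length** $b_\varepsilon$ is the least $\log|\mathcal G|$ over all $\varepsilon$-accurate classes, linear or not.
- The **approximate rank** $\mathrm{rank}_\varepsilon$ is the least rank of a matrix whose rows are within $\ell_1$-distance $\varepsilon$ of the rows $p_x$.

The last quantity corresponds to the misspecified linear MDPs of Jin et al. (2020). The quantity studied by Lee and Oh (2024) is $d_0=\mathrm{rank}_0$. For $0<\varepsilon<1$,

$$
d_\varepsilon\le d_\varepsilon^+,\qquad d_\varepsilon\le\mathrm{rank}_\varepsilon,\qquad b_{2\varepsilon}\le d_\varepsilon\log(1+4/\varepsilon).\tag{1}
$$

The last inequality follows by covering a ball of radius $2$ in a normed space of dimension $d_\varepsilon$.

Approximating all backups is the closure assumption of Wang et al. (2020). Up to scaling and subtracting the current reward, it is also necessary for representing $Q^*$ under all rewards. It is even necessary for representing every $Q^\pi$ under a single reward, if each state at the final step has actions with rewards $0$ and $1$.

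## 4 Capacity and the Feature Dimension

We measure how much total mass is needed to lie above most of every transition distribution.

**Definition 2 (Effective number of next states).** For $0\le\varepsilon<1$, let

$$
\kappa_\varepsilon=\min\big\{\|m\|_1:\ m\in\mathbb R_+^{\mathcal S},\ \ \|(p_x-m)_+\|_1\le\varepsilon\ \text{ for all }x\big\}.
$$

The value $\kappa_0=\sum_y\max_xp_x(y)$ is the pushforward coverability coefficient. In information theory, $\log\kappa_\varepsilon$ is a version of the smooth max-information of the channel $x\mapsto p_x$, a one-shot notion of capacity.

**Theorem 1.** *For every finite MDP and all $\varepsilon\ge0$, $\eta>0$ with $\varepsilon+\eta<1$,*

$$
\min\{d_\varepsilon,b_\varepsilon\}\ \ge\ \frac\eta4\,\kappa_{\varepsilon+\eta},
\qquad\qquad
d^+_{\varepsilon+\eta}\ \le\ \frac{512\,\kappa_\varepsilon\ln(2SA)}{\eta^2}+2 .
$$

**Corollary 1 (Local dynamics).** *Suppose each $p_x$ is supported on at most $U$ states, and some mixture of the $p_x$ is uniform on $\mathcal S$. Then, for every $0<\varepsilon<1$,*

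$$
\min\{d_\varepsilon,b_\varepsilon,\mathrm{rank}_\varepsilon\}\ge\frac{(1-\varepsilon)^3}{108}\cdot\frac SU .
$$

*If, in addition, all transition probabilities are $O(1/U)$, then $d_\varepsilon^+=O\big(\varepsilon^{-2}(S/U)\ln(2SA)\big)$.*

The mixture condition is a quantitative form of accessibility. Some such condition is needed, because an approximation may ignore states of negligible total probability.

**Corollary 2 (Product systems).** *Let $P^{\otimes n}$ be the kernel of $n$ independently controlled copies of a finite MDP. Let $\mathsf C=\max_\rho I(x;s')$, where $x\sim\rho$ and $s'\sim p_x$. For every $0<\varepsilon<1$, each of $d_\varepsilon$, $d_\varepsilon^+$ and $b_\varepsilon$ for $P^{\otimes n}$ equals $2^{n(\mathsf C+o(1))}$.*

**Example 1 (Gridworld).** On a toroidal grid with translation-invariant moves to at most five cells, every $0.99$-accurate class needs $\Omega(S)$ bits. This includes neural networks of any architecture.

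**Example 2 (Noisy bits).** Let the state consist of $n$ bits, each flipped independently with probability $0<q<1/2$. Here $S/U=1$ and the exact rank is $2^n$. The required dimension lies strictly between these: it is $2^{n(1-h_2(q)+o(1))}$, where $h_2$ is the binary entropy.

**Example 3 (Repeated subMDPs).** Suppose the MDP splits into $L$ subMDPs, each containing a pair that stays inside it with probability at least $3/4$. Then $\kappa_{1/2}\ge L/4$, so $b_{1/4}=\Omega(L)$, even if all subMDPs are identical. The dynamics aggregation of Lee and Oh (2024) can share one transition model across the copies, but no class of backups can have description length independent of $L$.

These lower bounds also apply to the number of samples, whichever features are supplied.

**Proposition 1.** *Suppose $S\ge2$ and $P$ is exactly linear in a feature map $\phi$ of any dimension. Suppose an algorithm makes $t$ simulator calls and, for every kernel linear in $\phi$, estimates the backup of a given $V$ to uniform error $\varepsilon$ with probability at least $1/2$. Then $t\ge b_{2\varepsilon}-1$.*

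## 5 A State-Independent Characterization

### 5.1 Capacity Profile

Theorem 1 leaves a factor $\ln(2SA)$, which is unbounded on large state spaces. The next result shows that this factor cannot simply be dropped. It also shows that the upper bound does not extend to approximate rank.

**Proposition 2.** *Let $n\ge4$ be a power of two and let $L\ge1$. There is an MDP with one action, $S=Ln$, $U=n/2$ and $\kappa_0\le2L$, for which $d_{1/5}=\Omega(L\log n)$. For $L=1$, it satisfies $d^+_{1/2}=O(\log S)$ and $\mathrm{rank}_{1/2}=\Omega(S^{1/3})$.*

This MDP has $L$ regions, each containing about $n$ distinguishable transition distributions. If all regions but one are replaced by absorbing states, the capacity keeps the same order, while the dimension falls to $O(L+\log n)$. A sharp characterization must therefore record how much variety remains at each level of capacity.

**Definition 3 (Capacity profile).** For $0<\varepsilon<1$ and $m\in\mathbb R_+^{\mathcal S}$, let $N_\varepsilon(m)$ be the least size of a set $\mathcal Q\subset\mathbb R_+^{\mathcal S}$ that contains $0$ and has every $(p_x-m)_+$ within $\ell_1$-distance $\varepsilon$ of one of its members. The capacity profile is the function $M\mapsto\min_{\|m\|_1\le M}\log N_\varepsilon(m)$, and its size is

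$$
\Gamma_\varepsilon=\sup_{M\ge0}\ (1+M)\min_{\|m\|_1\le M}\log N_\varepsilon(m).
$$

The profile vanishes exactly when $M\ge\kappa_\varepsilon$. Hence $1+\kappa_\varepsilon\le\Gamma_\varepsilon\le(1+\kappa_\varepsilon)\log(1+SA)$.

**Theorem 2.** *For every finite MDP, every $0<\varepsilon<1$ and every integer $k\ge1$:*

*(a)* $\quad d^+_{5k\varepsilon}\le515\,k\,\varepsilon^{-2}\,\Gamma_\varepsilon^{1+1/k}$.

*(b)* $\quad\Gamma_\varepsilon\le c\,\varepsilon^{-3}\,b\ln^2(b/\varepsilon)$, *where* $b=b_{\varepsilon/32}$.

Combining Theorem 2 with (1) and $\mathrm{rank}_\varepsilon\le N_\varepsilon(0)\le2^{\Gamma_\varepsilon}$ gives an exact criterion for independence of the state space.

**Corollary 3.** *Consider any family of finite MDPs. If one of $\Gamma_\varepsilon$, $d_\varepsilon$, $d_\varepsilon^+$, $b_\varepsilon$, $\mathrm{rank}_\varepsilon$ is bounded over the family for every $0<\varepsilon<1$, then so are all five.*

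### 5.2 Near-Optimality of Linear Features

**Theorem 3.** *Let $P$ be a transition kernel on arbitrary measurable state and action spaces, and let $0<\alpha\le1/200$. Suppose that some class of at most $2^b$ functions is $\alpha$-accurate for the backups of all measurable $V:\mathcal S\to[-1,1]$. Then, for every integer $k\ge1$, there is a measurable $\phi:\mathcal X\to\Delta_d$ with*

$$
d\le\frac{c\,k}{\alpha^2}\left(\frac{b\ln^2(b/\alpha)}{\alpha^3}\right)^{1+1/k}
$$

*such that every such $V$ has a weight vector $w\in[-1,1]^d$ with*

$$
\sup_x|PV(x)-\phi(x)^\top w|\le200\,k\alpha .
$$

**Discussion of Theorem 3.** By (1), the dimension is always at least the description length, up to a logarithm and a change in accuracy. Theorem 3 gives the reverse inequality with exponent arbitrarily close to one.

This is a special property of backups. For comparison, the absolutely convex hull of the $n$ Walsh functions has description length $O(\varepsilon^{-2}\log^2n)$, by random sampling. By orthogonality, approximating it to error $\varepsilon$ needs at least $(1-\varepsilon^2)n$ linear features.

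The features in Theorem 3 also define valid linear MDPs. Rescale a nonconstant $V$ so that its minimum is $-1$ and its maximum is $1$. Each $w_j$ is then the mean of $V$ under some probability measure $\mu_j$. Thus $\sum_j\phi_j(x)\mu_j$ is a linear transition model that approximately reproduces the backup of $V$. Proposition 2 shows that $\mu$ must be allowed to depend on $V$.

The main step is Theorem 2(b). Suppose that about $t$ bits of variety remain after removing any measure of mass $M$. A fixed-point argument produces about $M$ nearly non-interfering tests, each carrying about $t$ bits. A single value function can pass most of them at once, so any accurate class needs about $Mt$ bits.

## 6 Conclusion

The number of features needed for the backups of an MDP is determined by its capacity up to a logarithm, and by its capacity profile with no dependence on the state space. Soft aggregation nearly matches the best nonlinear representation.

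These results concern uniform approximation of all backups, with features that depend on $P$. They do not give an algorithm for learning the features. They also do not rule out smaller representations for restricted families of value functions, or for error averaged over a distribution. We do not know whether the trade-off in $k$ in Theorem 3 is necessary.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

We begin with two lemmas that are also used for Theorem 2.

**Lemma A.1 (Gluing).** *Let $z_1,\dots,z_n\in\mathbb R^{\mathcal S}$ and $E_1,\dots,E_n\subseteq\mathcal S$, and put $O_i=\bigcup_{j\ne i}E_j$. There is $V\in[-1,1]^{\mathcal S}$ with*

$$
\langle z_i,V\rangle\ge|z_i|(E_i)-|z_i|(O_i)\qquad\text{for all }i.
$$

*Proof.* The sets $E_i\setminus O_i$ are disjoint. Let $V=\operatorname{sign}(z_i)$ on $E_i\setminus O_i$, and let $V=0$ elsewhere. Then $V$ vanishes on $E_i\cap O_i$ and outside $E_i\cup O_i$. Therefore

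$$
\langle z_i,V\rangle\ge|z_i|(E_i\setminus O_i)-|z_i|(O_i\setminus E_i)=|z_i|(E_i)-|z_i|(O_i).\qquad\square
$$

**Lemma A.2 (Sampled features).** *Let $0\le q_i\le m$ and $\|q_i\|_1\le2$ for $i=1,\dots,n$. Let $0<\eta\le1$ and $d=\lceil128\|m\|_1\ln(2n)/\eta^2\rceil$. There are $\psi_1,\dots,\psi_n\in\mathbb R_+^d$ with $\|\psi_i\|_1\le\|q_i\|_1+\eta$ such that every $V\in[-1,1]^{\mathcal S}$ has a $w\in[-1,1]^d$ with*

$$
\max_i|\langle q_i,V\rangle-\langle\psi_i,w\rangle|\le\eta .
$$

*Proof.* The case $m=0$ is trivial, so let $M=\|m\|_1>0$. Draw $y_1,\dots,y_d$ independently from $m/M$. On the support of $m$, put $f_i=Mq_i/m$. Then $0\le f_i\le M$ and $\mathbb Ef_i(y_1)^2\le M\|q_i\|_1\le2M$.

Define $\psi_i=(f_i(y_l)/d)_{l\le d}$ and

$$
D=\sup_{\|\lambda\|_1\le1}\Big|\ \big\|\textstyle\sum_i\lambda_i\psi_i\big\|_1-\big\|\sum_i\lambda_iq_i\big\|_1\Big| .
$$

The first norm is the empirical mean of $|\sum_i\lambda_if_i|$, and the second is its expectation. We apply Lemma D.2, noting that a linear function of $\lambda$ is maximized at a vertex of the $\ell_1$-ball. This gives

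$$
\mathbb ED\le4\,\mathbb E\max_i\Big|\frac1d\sum_l\sigma_lf_i(y_l)\Big|
\le4\left(\sqrt{\frac{4M\ln(2n)}d}+\frac{M\ln(2n)}{3d}\right)\le\eta .
$$

Fix a sample with $D\le\eta$. Taking $\lambda$ to be a coordinate vector gives the bound on $\|\psi_i\|_1$. For any $V$, the minimax theorem gives

$$
\min_{w\in[-1,1]^d}\ \max_{\|\lambda\|_1\le1}\sum_i\lambda_i\big(\langle q_i,V\rangle-\langle\psi_i,w\rangle\big)
=\max_{\|\lambda\|_1\le1}\Big(\big\langle\textstyle\sum_i\lambda_iq_i,V\big\rangle-\big\|\sum_i\lambda_i\psi_i\big\|_1\Big)\le D.\qquad\square
$$

**Normalization.** Suppose that $\psi(x)\in\mathbb R_+^d$ and $\|\psi(x)\|_1\le1+\delta$ for all $x$. Divide $\psi(x)$ by $\max\{1,\|\psi(x)\|_1\}$, and put the missing mass in one new coordinate with weight zero. This gives features in $\Delta_{d+1}$. For $w\in[-1,1]^d$, it changes each prediction by at most $\delta$.

*Proof of Theorem 1.* **Upper bound.** Let $m$ attain $\kappa_\varepsilon$ and put $q_x=p_x\wedge m$, so that $\|p_x-q_x\|_1\le\varepsilon$. Apply Lemma A.2 with accuracy $\eta/2$, and normalize with $\delta=\eta/2$. The total error is at most $\varepsilon+\eta$, and the dimension is as claimed.

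**Lower bound.** Fix $0<M<\kappa_{\varepsilon+\eta}$. For a distribution $\rho$ on $\mathcal X$, let

$$
\bar p_\rho=\sum_x\rho(x)p_x,\qquad F_x(\rho)=\|(p_x-M\bar p_\rho)_+\|_1 .
$$

Since $M\bar p_\rho$ has mass $M$, we have $\max_xF_x(\rho)>\varepsilon+\eta$. Map $\rho$ to the set of distributions supported on $\arg\max_xF_x(\rho)$. Each $F_x$ is continuous, so this map has a closed graph, and Lemma D.1 gives a fixed point $\rho$.

For $x$ in the support of $\rho$, the set $E_x=\{y:p_x(y)>M\bar p_\rho(y)\}$ satisfies

$$
p_x(E_x)>\varepsilon+\eta,\qquad\bar p_\rho(E_x)\le1/M .
$$

Draw $x_1,\dots,x_n$ independently from $\rho$, where $n=\lfloor\eta M/2\rfloor+1$. Let $t_i=p_{x_i}(\bigcup_{j\ne i}E_{x_j})$. By independence, $\mathbb Et_i\le(n-1)/M\le\eta/2$. By Markov's inequality, some realization has a set $I$ of at least $n/2\ge\eta M/4$ indices with $t_i\le\eta$.

For any signs $\sigma_i$, Lemma A.1 with $z_i=\sigma_ip_{x_i}$ gives a $V$ such that $\sigma_iPV(x_i)>\varepsilon$ for all $i\in I$. Hence every $\varepsilon$-accurate class realizes all $2^{|I|}$ strict sign patterns on $(x_i)_{i\in I}$.

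This gives $b_\varepsilon\ge|I|$. For a linear class, it forces the vectors $\phi(x_i)$, $i\in I$, to be linearly independent, so $d_\varepsilon\ge|I|$. Letting $M\uparrow\kappa_{\varepsilon+\eta}$ completes the proof. $\square$

### A.2 Proof of Corollary 1

Let $m$ attain $\kappa_\delta$, and put $t=(1-\delta)/(2U)$ and $T=\{y:m(y)>t\}$. Every row satisfies

$$
1-\delta\le\|p_x\wedge m\|_1\le p_x(T)+Ut .
$$

Averaging under the mixture that yields the uniform distribution gives $|T|/S\ge(1-\delta)/2$. Thus $\kappa_\delta\ge t|T|\ge(1-\delta)^2S/(4U)$.

The lower bound follows from (1) and Theorem 1, with $\eta=(1-\varepsilon)/3$ and $\delta=\varepsilon+\eta$. For the upper bound, use $\kappa_0=O(S/U)$ in Theorem 1. $\square$

### A.3 Proof of Corollary 2

The logarithm of the number of state-action pairs is $O(n)$. By Theorem 1 and (1), it therefore suffices to show that $\frac1n\log\kappa_\varepsilon(P^{\otimes n})\to\mathsf C$ for every $0<\varepsilon<1$.

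Let $\rho$ attain the capacity and put $q=\bar p_\rho$. Then $\sum_yp_x(y)\log(p_x(y)/q(y))\le\mathsf C$ for every $x$ (Gallager, 1968, Theorem 4.5.1). Fix $\delta>0$ and write

$$
\iota(\mathbf x,\mathbf y)=\sum_{i=1}^n\log\frac{p_{x_i}(y_i)}{q(y_i)} .
$$

For $m=2^{n(\mathsf C+\delta)}q^{\otimes n}$, we have

$$
\|(p_{\mathbf x}-m)_+\|_1\le\Pr_{\mathbf y\sim p_{\mathbf x}}[\iota>n(\mathsf C+\delta)].
$$

By Chebyshev's inequality, this tends to zero uniformly in $\mathbf x$. Hence $\kappa_\varepsilon\le2^{n(\mathsf C+\delta)}$ for large $n$.

Conversely, let $m$ attain $\kappa_\varepsilon$ and draw $\mathbf x\sim\rho^{\otimes n}$. For each $\mathbf y$ in the support of $q^{\otimes n}$, Markov's inequality gives $\Pr_{\mathbf x}[\iota\ge n(\mathsf C-\delta)]\le2^{-n(\mathsf C-\delta)}$. Therefore

$$
1-\varepsilon\le\mathbb E\|p_{\mathbf x}\wedge m\|_1\le\Pr_{\mathbf x,\ \mathbf y\sim p_{\mathbf x}}[\iota<n(\mathsf C-\delta)]+\kappa_\varepsilon2^{-n(\mathsf C-\delta)} .
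$$

The probability tends to zero by the law of large numbers, which gives the matching lower bound. $\square$

### A.4 Proof of Proposition 1

Fix two states $s_+$ and $s_-$. For $V\in[-1,1]^{\mathcal S}$, define the kernel $P^V(s_\pm\mid x)=(1\pm PV(x))/2$. Each of its columns is a backup of $P$, so it is linear in $\phi$. Under $P^V$, the backup of $\mathbf 1_{s_+}-\mathbf 1_{s_-}$ is $PV$.

A maximal family of backups at pairwise distance greater than $2\varepsilon$ is $2\varepsilon$-accurate, so it has at least $2^{b_{2\varepsilon}}$ members. Each simulator call has two possible outcomes. Given its internal randomness, the algorithm therefore has at most $2^t$ possible outputs, and each is correct for at most one member. Averaging over the family gives $1/2\le2^{t-b_{2\varepsilon}}$. $\square$

## B Proof of Theorem 2

### B.1 Proof of Part (a)

We cut each transition distribution into slices. Low slices have many possible shapes but lie under a measure of small mass. High slices need a measure of large mass but have few shapes.

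Write $\Gamma=\Gamma_\varepsilon\ge1$ and $R=2\Gamma^{1/k}$. For $j=0,\dots,k$, choose $u_j\ge0$ with

$$
\|u_j\|_1\le R^j-1,\qquad\log N_j\le\Gamma/R^j,\qquad\text{where }N_j=N_\varepsilon(u_j).
$$

Then $u_0=0$. Also $N_k=1$, because $\Gamma/R^k<1$. Put $m_j=u_0+\dots+u_j$, and define

$$
p_x^j=(p_x\wedge m_{j+1})-(p_x\wedge m_j),\qquad0\le j<k .
$$

The remainder $p_x-\sum_jp_x^j=(p_x-m_k)_+$ has norm at most $\varepsilon$, since $m_k\ge u_k$ and $N_k=1$.

The slice $p_x^j$ is the image of $(p_x-u_j)_+$ under the map

$$
v\mapsto\big(v-(m_j-u_j)\big)_+\wedge u_{j+1}.
$$

This map fixes $0$ and does not increase $\ell_1$-distances. Apply it to a set attaining $N_j$. We obtain vectors $q_x^j$, taking at most $N_j$ values as $x$ varies, with

$$
0\le q_x^j\le u_{j+1},\qquad\|q_x^j-p_x^j\|_1\le\varepsilon .
$$

If $N_j=1$, all $q_x^j$ vanish and this level needs no features. Otherwise $\ln(2N_j)\le2\Gamma/R^j$. Lemma A.2, applied to the distinct values of $q_x^j$ with $\eta=\varepsilon$, then uses at most

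$$
\left\lceil\frac{128R^{j+1}\cdot2\Gamma}{R^j\varepsilon^2}\right\rceil\le\frac{514\,\Gamma^{1+1/k}}{\varepsilon^2}
$$

features.

Concatenate the features of all $k$ levels. The resulting error is at most $(2k+1)\varepsilon$. Each feature vector has norm at most $\sum_j(\|p_x^j\|_1+2\varepsilon)\le1+2k\varepsilon$. Normalization adds one coordinate and brings the error to at most $(4k+1)\varepsilon\le5k\varepsilon$. $\square$

### B.2 Proof of Part (b)

Let $\alpha=\varepsilon/32$ and $b=b_\alpha$. All constants in $[-1,1]$ are backups, so $b\ge\log(1/\alpha)\ge5$. Theorem 1 gives

$$
\kappa_\varepsilon\le\kappa_{2\alpha}\le4b/\alpha.\tag{2}
$$

For each member of an optimal $\alpha$-accurate class, choose a $V$ whose backup is within $\alpha$ of it. This gives a set $\mathcal V\subset[-1,1]^{\mathcal S}$ of size at most $2^b$ whose backups form a $2\alpha$-accurate class.

For an ordered pair $(x,x')$, we use the following terms.

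- The pair is **$m$-separated** if $\|(p_x-m)_+-(p_{x'}-m)_+\|_1\ge\varepsilon$.
- A function $V$ **detects** the pair if $PV(x)-PV(x')\ge12\alpha$.

Fix $0\le M<\kappa_\varepsilon$, since larger $M$ contribute zero to $\Gamma_\varepsilon$. Put

$$
n=\lfloor\alpha M\rfloor+1,\qquad\tau=2^{-2b/n-5}.
$$

For a distribution $\mu$ on ordered pairs, let $\bar p_\mu=\mathbb E_\mu(p_x+p_{x'})/2$ and $m_\mu=M\bar p_\mu$.

The first lemma shows that detecting a separated pair costs only about $b/n$ bits.

**Lemma B.1 (Direct sum).** *If $\mu$ is supported on $m_\mu$-separated pairs, then some $V\in\mathcal V$ detects a pair drawn from $\mu$ with probability greater than $\tau$.*

*Proof.* Draw $n$ independent pairs $(x_i,x_i')$ from $\mu$. Let

$$
z_i=p_{x_i}-p_{x_i'},\qquad E_i=\{y:(p_{x_i}\vee p_{x_i'})(y)>m_\mu(y)\}.
$$

Both $(p_{x_i}-m_\mu)_+$ and $(p_{x_i'}-m_\mu)_+$ vanish outside $E_i$, and on $E_i$ they differ by at most $|z_i|$. Separation therefore gives $|z_i|(E_i)\ge\varepsilon$. The definition of $E_i$ also gives $M\bar p_\mu(E_i)\le2$.

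Let $t_i=|z_i|(\bigcup_{j\ne i}E_j)$. If $n=1$, then $t_i=0$. Otherwise, independence and $\mathbb E|z_i|\le2\bar p_\mu$ give

$$
\mathbb Et_i\le\frac{4(n-1)}M\le4\alpha=\frac\varepsilon8 .
$$

Thus $\Pr[t_i>\varepsilon/2]\le1/4$. With probability at least $1/2$, at least $n/2$ indices have $t_i\le\varepsilon/2$.

On this event, Lemma A.1 gives a $V$ with $\langle z_i,V\rangle\ge\varepsilon/2=16\alpha$ at all these indices. Replacing $V$ by its approximation in $\mathcal V$ loses at most $4\alpha$. Hence some member of $\mathcal V$ detects at least $n/2$ of the sampled pairs.

Let $\beta$ be the largest detection probability of a member of $\mathcal V$. A union bound over $\mathcal V$ and over sets of indices gives

$$
\tfrac12\le2^b\,2^n\,\beta^{n/2}.
$$

Therefore $\beta\ge2^{-2(b+1)/n-2}\ge2\tau$. $\square$

In Lemma B.1 the measure depends on $\mu$. We now find one measure that works for all distributions.

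**Lemma B.2 (A common measure).** *There is $m\ge0$ with $\|m\|_1=M$ such that, under every distribution on $m$-separated pairs, some $V\in\mathcal V$ has detection probability greater than $\tau$.*

*Proof.* Let $\Psi(\mu)$ be the set of distributions on $m_\mu$-separated pairs under which every $V\in\mathcal V$ has detection probability at most $\tau$. Each $\Psi(\mu)$ is convex.

The graph of $\Psi$ is closed. Indeed, suppose $\mu_l\to\mu$ and $\mu_l'\to\mu'$, with $\mu_l'\in\Psi(\mu_l)$. The detection constraints pass to the limit. Any pair in the support of $\mu'$ is $m_{\mu_l}$-separated for all large $l$, so it is $m_\mu$-separated by continuity.

By Lemma B.1, $\Psi$ has no fixed point. By Lemma D.1, $\Psi(\mu)$ must therefore be empty for some $\mu$. Take $m=m_\mu$. $\square$

Next, we show that few tests can distinguish only few rows.

**Lemma B.3 (Compression).** *Let $T\subseteq\mathcal X$. Suppose every ordered pair of distinct elements of $T$ is detected by one of $V_1,\dots,V_r\in\mathcal V$. Then*

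$$
\ln|T|\le\ell\ln(2r+1),\qquad\text{where }\ \ell=\frac{\ln(5b/\alpha)}{4\alpha^2}.
$$

*Proof.* Let $m^*$ attain $\kappa_{2\alpha}$. Add a state $\bot$ on which all $V_j$ vanish. Let $\tilde p_x$ equal $p_x\wedge m^*$ on $\mathcal S$, with its remaining mass on $\bot$. This changes the mean of each $V_j$ by at most $2\alpha$. Hence, for distinct $x,x'\in T$, some $j$ satisfies

$$
\langle\tilde p_x-\tilde p_{x'},V_j\rangle\ge8\alpha.\tag{3}
$$

Let $\nu_0$ be the distribution proportional to $m^*$ on $\mathcal S$ and to $1$ on $\bot$. Then $\tilde p_x\le(1+\kappa_{2\alpha})\nu_0$. By (2), the relative entropy in nats satisfies $\mathrm{KL}(\tilde p_x\|\nu_0)\le\ln(5b/\alpha)$.

Fix $x\in T$, put $\theta=3\alpha$, and start from $\nu_0$. While some $f\in\{\pm V_1,\dots,\pm V_r\}$ has $\langle\tilde p_x-\nu_t,f\rangle>\theta$, record $f$ and set $\nu_{t+1}\propto\nu_te^{\theta f}$. Hoeffding's lemma gives $\ln\langle\nu_t,e^{\theta f}\rangle\le\theta\langle\nu_t,f\rangle+\theta^2/2$, so

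$$
\mathrm{KL}(\tilde p_x\|\nu_t)-\mathrm{KL}(\tilde p_x\|\nu_{t+1})
=\theta\langle\tilde p_x,f\rangle-\ln\langle\nu_t,e^{\theta f}\rangle>\theta^2/2 .
$$

The procedure thus stops within $2\ln(5b/\alpha)/\theta^2\le\ell$ steps. There are at most $(2r+1)^\ell$ possible records.

Two elements of $T$ with the same record have the same final distribution. Their means then differ by at most $2\theta=6\alpha$ on every $V_j$, so they are equal by (3). $\square$

*Proof of Theorem 2(b).* Take $m$ from Lemma B.2. Let $T$ be a maximal set of pairwise $m$-separated elements of $\mathcal X$, and put $N=|T|$. By maximality, $N_\varepsilon(m)\le N+1$.

Apply Lemma B.2 repeatedly to the uniform distribution on the ordered pairs of distinct elements of $T$ that are not yet detected. Each application detects more than a $\tau$ fraction of them. There are fewer than $N^2$ pairs, so $r=\lceil2\ln N/\tau\rceil$ members of $\mathcal V$ suffice to detect them all.

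Put $v=1+\ln N$. Then $2r+1\le4v/\tau$, and Lemma B.3 gives

$$
v\le1+\ell\ln(4/\tau)+\ell\ln v .
$$

Since $\ell\ln v\le v/2+\ell\ln(2\ell)$, we get $v\le2+2\ell\ln(8\ell/\tau)$. By the definition of $\tau$,

$$
\log N_\varepsilon(m)=O\big(\ell\,(b/n+\ln\ell)\big).
$$

Finally, $n\ge\max\{1,\alpha M\}\ge\alpha(1+M)/2$, and (2) gives $1+M\le5b/\alpha$. Therefore

$$
(1+M)\log N_\varepsilon(m)=O\!\left(\frac b\alpha\,\ell\ln\ell\right)=O\!\left(\frac{b\ln^2(b/\alpha)}{\alpha^3}\right).
$$

Taking the supremum over $M$ and substituting $\alpha=\varepsilon/32$ completes the proof. $\square$

## C Remaining Proofs for Section 5

### C.1 Proof of Theorem 3

For a finite kernel, apply both parts of Theorem 2 with $\varepsilon=32\alpha$. This gives the stated dimension with error $160k\alpha$. We reduce the general case to this one.

As in Appendix B.2, choose a finite set $\mathcal V$ of measurable functions whose backups form a $2\alpha$-accurate class. Partition $\mathcal X$ into finitely many measurable cells on which each $PV$, $V\in\mathcal V$, varies by at most $\alpha$. Every backup then varies by at most $5\alpha$ on each cell. Let $\mathcal X'$ contain one point from each cell.

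Let $\bar p$ be the average of $p_x$ over $x\in\mathcal X'$. The densities $f_x=dp_x/d\bar p$ can be chosen bounded by $|\mathcal X'|$. Hence there is a finite measurable partition $\mathcal P$ of $\mathcal S$ on whose parts each $f_x$ varies by at most $\alpha$.

For measurable $V$ with $|V|\le1$, put $\bar V=\mathbb E_{\bar p}[V\mid\mathcal P]$. For $x\in\mathcal X'$,

$$
|PV(x)-P\bar V(x)|=\left|\int\big(f_x-\mathbb E_{\bar p}[f_x\mid\mathcal P]\big)V\,d\bar p\right|\le\alpha .
$$

Consider the finite kernel from $\mathcal X'$ to the parts of $\mathcal P$. Its backups are restrictions of backups of $P$, so its description length at accuracy $\alpha$ is at most $b$. Apply the finite result to it, and extend the features to be constant on each cell. The total error is at most $160k\alpha+6\alpha\le200k\alpha$. $\square$

### C.2 Proof of Proposition 2

Let $\chi_1,\dots,\chi_{n-1}\in\{\pm1\}^n$ be the nonconstant Walsh functions. They are orthogonal and each sums to zero. In a block of $n$ states, state $i<n$ has transition distribution $p_i=(1+\chi_i)/n$, and state $n$ repeats $p_1$. The MDP consists of $L$ disjoint blocks. Then $U=n/2$ and $\kappa_0\le2L$.

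Since $\langle p_i,\chi_j\rangle=\mathbf 1\{i=j\}$, choosing one Walsh function in each block gives $(n-1)^L$ backups at pairwise distance $1$. Thus $b_{2/5}\ge L\log(n-1)$, and (1) gives $d_{1/5}=\Omega(L\log n)$.

Now let $L=1$. Theorem 1 gives $d^+_{1/2}=O(\log n)$. Suppose that vectors $R_1,\dots,R_{n-1}$ span a space of dimension $r$ and satisfy $\|R_i-p_i\|_1\le1/2$. Among them, choose a basis $B_1,\dots,B_r$ of maximal volume. By Cramer's rule, $R_i=\sum_la_{il}B_l$ with $|a_{il}|\le1$.

Let $G=\{y:\sum_l|B_l(y)|\le12r/n\}$. Since $\|B_l\|_1\le3/2$, at most $n/8$ states lie outside $G$, so $p_i(G)\ge3/4$. As $\chi_i=1$ on the support of $p_i$, we get $\langle R_i,\chi_i\mathbf 1_G\rangle\ge1/4$. Summing over $i$ gives

$$
\frac{n-1}4\le\sum_{l=1}^r\|B_l\mathbf 1_G\|_2\,\Big\|\sum_ia_{il}\chi_i\Big\|_2\le r\sqrt{\frac{18r}n}\cdot n .
$$

Hence $r^3\ge(n-1)^2/(288n)$. $\square$

## D Technical Lemmas

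**Lemma D.1 (Kakutani, 1941).** *Let $K$ be a nonempty compact convex subset of a Euclidean space. Suppose $\Psi$ maps each point of $K$ to a nonempty convex subset of $K$ and has a closed graph. Then $z\in\Psi(z)$ for some $z\in K$.*

**Lemma D.2.** *Let $y_1,\dots,y_d$ be i.i.d., and let $\sigma_1,\dots,\sigma_d$ be independent uniform signs, independent of the $y_l$.*

*(i) (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) For a bounded class $\mathcal F$ of functions on a finite set,*

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1d\sum_l|f(y_l)|-\mathbb E|f(y_1)|\Big|\le4\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1d\sum_l\sigma_lf(y_l)\Big| .
$$

*(ii) (Bernstein's maximal inequality; Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10.) If $|f_i|\le M$ and $\mathbb Ef_i(y_1)^2\le v$ for $i=1,\dots,n$, then*

$$
\mathbb E\max_{i\le n}\Big|\frac1d\sum_l\sigma_lf_i(y_l)\Big|\le\sqrt{\frac{2v\ln(2n)}d}+\frac{M\ln(2n)}{3d}.
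$$
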